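# Exponential Lower Bounds for Centered Interior Point Alternating Minimization under Monotone Barrier Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid interior point (IP) algorithm of Szymanski and Lemmon damps the parameter updates of an alternating minimization (AM) to keep the assignment probabilities near the central path. It was claimed to reach a local optimum in $O(\sqrt nL)$ iterations. This paper shows that staying near the central path can itself cost exponential time. It constructs weighted clustering problems with two models, $N$ samples and polynomial bit size, together with an open set of initial parameters from which plain AM reaches a strict local minimum in $O(N)$ iterations. From the same set, every run that stays in a fixed wide neighborhood of the central path needs $2^{\Omega(\sqrt N)}$ iterations to come within a constant distance of any stationary point. The bound allows arbitrary damping factors and any nondecreasing barrier schedule, provided that the schedule starts at or above a threshold at which all assignment probabilities are still bounded away from zero. For the algorithm's geometric schedule with a fixed step constant, the bound becomes $2^{2^{\Omega(\sqrt N)}}$. In fixed dimension $R\ge2$, the two bounds are $\Omega(N^{R-1})$ and $\exp(\Omega(N^{R-3/2}))$, while plain AM takes $O(\log N)$ iterations.

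## 1 Introduction

Let $z_1,\dots,z_N\in\mathbb R^R$ be samples, not necessarily distinct, with weights $p(j)>0$. Two models with means $\Theta=(\omega_1,\omega_2)$ are fitted to the samples by solving the following problem.

**Problem 1**

$$\begin{aligned}\textit{minimize:}\quad&\textstyle\sum_{j=1}^N\sum_{m=1}^2p(j)Q(m|j)\|z_j-\omega_m\|^2\\ \textit{with respect to:}\quad&Q,\Theta\\ \textit{subject to:}\quad&Q(1|j)+Q(2|j)=1,\quad Q(m|j)\ge0\end{aligned}$$

For fixed $\Theta$, this is a linear program (LP) in $n=2N$ variables. For fixed $Q$, it is solved by the weighted centroids $\Theta^*(Q)$. *Plain AM*, or Lloyd's algorithm [1], solves the two subproblems in turn.

Szymanski and Lemmon [2, 3] replace the LP solution by steps along the central path [4] with a growing barrier parameter $\alpha$. Changing $\Theta$ moves the central path, so they move $\Theta$ only part of the way to $\Theta^*(Q)$. They conclude that this caution gives a local optimum to $L$ bits in $O(\sqrt nL)$ iterations. Problem 1 is their training problem with all outputs and regressor weights equal to zero. Related ideas appear in deterministic annealing [5] and in IP methods for Wasserstein barycenters [6].

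One lemma in [2] is incorrect, as Section 5 explains. One might hope to recover a polynomial bound with a slower schedule, a better damping rule or a wider neighborhood. This paper gives instances on which these repairs fail together. From an open set of starts, every centered run with a nondecreasing schedule takes exponentially many iterations, even if it begins before any sample is firmly assigned. The geometric schedule of [2] takes doubly exponentially many. Plain AM is fast on the same instances, so the delay is caused by the safeguard.

Earlier lower bounds concern other algorithms. Lloyd's algorithm can take $\Omega(N)$ iterations with two clusters [7], and $2^{\Omega(\sqrt N)}$ [8] or $2^{\Omega(N)}$ [9] iterations when the number of clusters grows. These constructions prescribe a single trajectory of hard assignments and full steps. Exponential bounds for all trajectories in a neighborhood of an LP central path are proved in [10, 11]. They necessarily use coefficients of exponential bit size, whereas the instances below have polynomial bit size. The upper bounds of [12] for nonconvex barrier methods concern small optimality residuals, which need not imply nearness to a stationary point.

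The construction borrows three ideas. Weighted samples steer the means, as in [8, 9]. Rapidly decreasing scales make symmetric interactions act in one direction, as in the long transients of Hopfield networks [13]. Repeated folding of a triangular wave gives exponentially many oscillations, as in [14]. The new difficulty is that a run could pass through the oscillating region while $\alpha$ is too small for the fine scales to matter. This is prevented by a *latch*, a group of samples that uses the barrier itself to block progress until $\alpha$ is large.

Section 2 defines the class of runs. Section 3 builds the training set, and Section 4 proves the bounds. Section 5 gives two special cases and the consequences for [2]. Section 6 discusses the scope of the results.

## 2 Problem Statement

### 2.1 Centrality

Let $c_m(j)=p(j)\|z_j-\omega_m\|^2$, and define the reduced cost $r_m(j;\Theta)=c_m(j)-\min(c_1(j),c_2(j))$. Call $\Theta$ *stationary* if there is a $Q$ such that each of $Q,\Theta$ is optimal when the other is fixed. Every local minimum has this property.

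Fix $\kappa\ge2$. A feasible $Q$ is *$\kappa$-central* for $(\alpha,\Theta)$ if

$$\kappa^{-1}\le Q(m|j)\,\bigl(2+\alpha r_m(j;\Theta)\bigr)\le\kappa\qquad\text{for all }m,j.\tag{1}$$

The condition used in [2] is $\delta=\|P_{AX}X(\alpha\mathbf c-\mathbf x^{-1})\|\le1/2$. Here $\mathbf x$ and $\mathbf c$ list the probabilities and costs, $X=\operatorname{diag}(\mathbf x)$, $A$ is the equality constraint matrix, and $P_{AX}$ projects onto the null space of $AX$. The neighborhood (1) is wider.

**Lemma 1** *If $\delta\le1/2$, then $Q$ is 2-central.*

**Proof:** Fix a sample. Let $q$ be its probability for the costlier model, and let $t\ge0$ be $\alpha$ times that model's reduced cost. In this sample's two coordinates, $(1-q,-q)$ is a null vector of $AX$ of norm at most one. Taking the inner product with it gives $|tq(1-q)+2q-1|\le1/2$. Hence $q(2+t)\ge1/2$, $1-q\ge1/4$, and

$$q(2+t)\le4-2(1-q)-\frac1{2(1-q)}\le2.$$

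The other model has reduced cost zero and probability in $[1/4,1]$. □

### 2.2 Centered runs

A *$\kappa$-centered run* is any sequence produced by the following scheme. The choices may be adaptive and may use full knowledge of the instance.

**Algorithm 1 (Centered AM)** Given $\Theta^{(0)}$, for $k=1,2,\dots$ choose $\alpha^{(k)}>0$, $Q^{(k)}$ and $\gamma^{(k)}\in[0,1]$, and set

$$\Theta^{(k)}=(1-\gamma^{(k)})\Theta^{(k-1)}+\gamma^{(k)}\Theta^*(Q^{(k)}),$$

subject to two requirements:

1. The sequence $\alpha^{(k)}$ is nondecreasing.
2. $Q^{(k)}$ is $\kappa$-central for both $(\alpha^{(k)},\Theta^{(k-1)})$ and $(\alpha^{(k)},\Theta^{(k)})$.

Corollary 2 and Theorem 5 of [2] assert that $\delta\le1/2$ before and after every $\Theta$-update. By Lemma 1, any run of that algorithm with this property is 2-centered.

**Lemma 2** *In a $\kappa$-centered run, $Q^{(k+1)}(m|j)\le\kappa^2Q^{(k)}(m|j)$.*

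**Proof:** Put $r=r_m(j;\Theta^{(k)})$. Then

$$Q^{(k+1)}(m|j)\le\frac{\kappa}{2+\alpha^{(k+1)}r}\le\frac{\kappa}{2+\alpha^{(k)}r}\le\kappa^2Q^{(k)}(m|j).\qquad\square$$

## 3 The Training Set

### 3.1 Constants

The instance depends on $\kappa$, a depth $d\ge1$ and an even integer $B\ge2$. Its dimension is $R=d+1$. Let $\Lambda$ be the least power of two with $\Lambda\ge400\kappa^2$, and put

$$\epsilon=2^{-\lceil C_1d\log_2B\rceil},\qquad\mu=\epsilon^{2d+32},\qquad\lambda_0=\mu^2,\qquad H=\mu^{-6},$$

$$\alpha_{min}=200\kappa\Lambda/H^2,\qquad\alpha_{cold}=\kappa/\mu^2.$$

The constant $C_1$ is sufficiently large in terms of $\kappa$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\kappa$.

The symbol $O^*(x)$ denotes a quantity of absolute value at most $B^{cd}x$, where $c$ depends on $\kappa$ but not on $C_1$, $d$ or $B$. Finitely many such exponents occur. A single choice of $C_1$ therefore makes all quantities of order $O^*(\sqrt\epsilon)$ smaller than any fixed power of $B^{-d}$ that the proofs require.

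Define thresholds $\theta_l=(l-\frac12)/B$ for $1\le l\le B$. Define offsets by $\beta_0=1$ and $\beta_{i+1}=B\beta_i-\frac12$. Then

$$\beta_i=B^i-\frac{B^i-1}{2(B-1)}>\frac{B^i}2,\qquad\beta_d\le B^d-\frac12.\tag{2}$$

### 3.2 Switches

The means will be summarized by a state $w=(u,w_1,\dots,w_{d-1})\in\mathbb R^d$. Write

$$y_0=1,\qquad y_i=w_i/\epsilon^i\quad(1\le i<d),\qquad y_d=0,\qquad\psi=4B(8-u).$$

A *switch* is an affine function $f_j(w)=v_j^Tw-b_j$. There are three kinds.

- **Triggers.** For each power of two $\lambda\in[\lambda_0,1]$, take one switch $4\lambda(u-\lambda)$.
- **Holders.** For each power of two $\lambda\in[\lambda_0,\Lambda]$, take $\Lambda^2$ copies of $\lambda(u+\lambda)/(8\Lambda^2)$.
- **Level switches.** For $1\le i\le d$ and $1\le l\le B$, take

$$f_{il}=\epsilon^{2i-1}\left[y_{i-1}-(\beta_{i-1}+\theta_l)\psi+2(-1)^l\epsilon B^iy_i\right].\tag{3}$$

The triggers and holders form the latch. The coefficient of $u$ in $f_{il}$ is $\zeta_{il}=4B\epsilon^{2i-1}(\beta_{i-1}+\theta_l)$. It satisfies $2B^i\epsilon^{2i-1}\le\zeta_{il}=O^*(\epsilon)$.

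Given values $q_j\in[0,1]$, put $T(q)=g+\sum_jq_jv_j$. Let $T_u$ be the $u$-coordinate of $T(q)$, and let $T_i$ be its $w_i$-coordinate divided by $\epsilon^i$. The constant vector $g$ is chosen so that

$$T_u=4\lambda_0+\sum_{\text{triggers}}4\lambda q_j-\sum_{\text{holders}}\frac{\lambda}{8\Lambda^2}(1-q_j)+\sum_{i,l}\zeta_{il}q_{il},\tag{4}$$

$$T_i=B^i\Bigl(1+2\sum_l(-1)^lq_{il}\Bigr)+\epsilon\sum_lq_{i+1,l}\qquad(1\le i<d).\tag{5}$$

If all triggers and holders have $q_j=1$, then $T_u=8+O^*(\epsilon)$. For every $q$, one has $|T_u|\le\Lambda/2$ and $|T_i|\le2B^{i+1}$. The sums over $\lambda$ are geometric, so $\|g\|$, $\sum\|v_j\|$ and $\sum|b_j|$ are $O(1)$.

Let $W$ be the box given by $|u|\le\Lambda$ and $|y_i|\le3B^{i+1}$ for $1\le i<d$. On $W$, the first and last terms of (3) together contribute at most $4B^i\epsilon^{2i-1}\le2\zeta_{il}$. The middle term equals $-\zeta_{il}(8-u)$. Thus

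$$f_{il}(w)\le-\zeta_{il}\le-\mu\qquad\text{if }w\in W\text{ and }u\le2.\tag{6}$$

### 3.3 Samples

Let $N$ be the number of switches plus two, and let $p=1/(NH^3)$. Put

$$\xi_j=(-b_j/H,\ v_j),\qquad Z(q)=(H,g)+\sum_jq_j\xi_j=\bigl(H+O(1/H),\ T(q)\bigr).$$

Switch $j$ becomes the sample $z_j=\xi_j/p$, of weight $p$. The two remaining samples are the *anchors*

$$a_1=Z(\mathbf 0),\qquad a_2=-Z(\mathbf 1),$$

each of weight one. The weighted sum of all samples is zero. Normalizing the weights to sum to one would only rescale $\alpha$.

There are $N=dB+O(d^2\log B)$ samples. All coordinates and weights are rationals of $O(d^2\log B)$ bits.

Let $\mathcal B(s)$ be the set of $\Theta$ with $\|\omega_m-a_m\|\le sH$ for $m=1,2$. For $\Theta\in\mathcal B(1/5)$, write $\omega_1-\omega_2=(D_0,D_\perp)$. Then $3H/2\le D_0\le5H/2$, and the state is defined by

$$w(\Theta)=HD_\perp/D_0.$$

The set of initial parameters is

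$$U=\operatorname{int}\{\Theta\in\mathcal B(1/10):\ w(\Theta)\in W,\ u(\Theta)\le0\}.$$

## 4 Theoretical Analysis

Section 4.1 shows that a centered run must oscillate many times before $u$ can approach 8. Section 4.2 locates the stationary points and counts iterations.

### 4.1 Trajectory properties

#### 4.1.1 Reduction to switches

For an assignment $Q$, let $q_j=Q(1|j)$ for each switch. Let $e_m$ be the probability that $a_m$ is not assigned to model $m$, and let $e=e_1+e_2$. The state $w^*=w(\Theta^*(Q))$ is called the *target* of $Q$.

**Lemma 3**

*(a) Let $\Theta\in\mathcal B(1/5)$. Anchor $a_m$ prefers model $m$, and its other reduced cost lies in $[H^2,5H^2]$. For each switch,*

$$\bigl|c_2(j)-c_1(j)-(2D_0/H)f_j(w)\bigr|\le1/H,\qquad3\le2D_0/H\le5.$$

*In particular, if $|f_j(w)|\ge1/H$, then $c_2(j)-c_1(j)$ has the sign of $f_j(w)$ and at least its modulus.*

*(b) If $e\le1/100$, then $\Theta^*(Q)\in\mathcal B(1/10)$, $w^*\in W$, and*

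$$|u^*-T_u|\le2\Lambda(e+1/H),\qquad|y_i^*-T_i|\le6B^{i+1}(e+1/H).$$

*(c) $(a_1,a_2)\in U$.*

**Proof:** (a) The anchors are $2H+O(1)$ apart, which gives the first statement. For a switch,

$$c_2(j)-c_1(j)=2\xi_j^T(\omega_1-\omega_2)+p(\|\omega_2\|^2-\|\omega_1\|^2).$$

The first term equals $(2D_0/H)f_j(w)$. The second has modulus at most $2pH^2\le1/H$.

(b) The weighted first moment of model 1 is

$$F=Z(q)-e_1Z(\mathbf0)-e_2Z(\mathbf1),$$

and that of model 2 is $-F$. Both masses are within $e+pN$ of one, and $\|F-a_1\|\le eH+O(1)$. Hence each centroid is within $H/10$ of its anchor. The difference of the centroids is a positive multiple of $F$, so

$$w^*=\frac{T(q)-e_1T(\mathbf0)-e_2T(\mathbf1)}{1-e+O(H^{-2})}.$$

In each coordinate, this differs from $T(q)$ by at most $3(e+1/H)$ times the largest modulus of that coordinate of $T$. The bounds following (5) complete the proof of (b).

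(c) Since $a_1-a_2=2Z(\frac12\mathbf1)$, the state is $(1+O(H^{-2}))T(\frac12\mathbf1)$. It lies in the interior of $W$, and $T_u(\frac12\mathbf1)\le5-\Lambda/16<0$. □

For the rest of Section 4.1, fix a $\kappa$-centered run with $\Theta^{(0)}\in U$ and $\alpha^{(1)}\ge\alpha_{min}$. Its *path* is the polygon through the states $w^{(k)}$. *Segment $k$* joins $w^{(k-1)}$ to $w^{(k)}$.

**Lemma 4** *For every $k\ge1$, $\Theta^{(k)}\in\mathcal B(1/10)$, $w^{(k)}\in W$, and*

$$e^{(k)}\le\frac{2\kappa}{\alpha^{(k)}H^2}\le\frac1{100\Lambda}.$$

*The state $w^{(k)}$ is a convex combination of $w^{(k-1)}$ and the target of $Q^{(k)}$. At every point $w$ of segment $k$ with $|f_j(w)|\ge1/H$,*

$$\bigl|q_j^{(k)}-\mathbb 1[f_j(w)>0]\bigr|\le\frac{\kappa}{\alpha^{(k)}|f_j(w)|}.\tag{7}$$

**Proof:** Use induction on $k$. Centrality at $\Theta^{(k-1)}$ and Lemma 3(a) bound $e^{(k)}$, so Lemma 3(b) applies. The new difference of means is a convex combination of two vectors with positive first coordinates. Its state is therefore a convex combination of their states. Both $\mathcal B(1/10)$ and $W$ are convex, which completes the induction.

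Since $f_j$ is affine, at one endpoint of the segment it has the sign of $f_j(w)$ and at least its modulus. Apply Lemma 3(a) and (1) at that endpoint to get (7). □

#### 4.1.2 The latch

The barrier forces every sample to put some probability on its costlier model. For triggers this raises $u$, and for holders it lowers $u$. The next lemma shows that the holders prevail throughout $[\alpha_{min},\alpha_{cold}]$, however the run uses the freedom in (1).

**Lemma 5** *If $\alpha^{(k)}\le\alpha_{cold}$, then $u^{(i)}\le0$ for all $i\le k$.*

**Proof:** The schedule is nondecreasing. It therefore suffices to show that the target of $Q^{(k)}$ has $u^*<0$ whenever $u^{(k-1)}\le0$ and $\alpha=\alpha^{(k)}\le\alpha_{cold}$. Put $\sigma=\min(1,\alpha^{-1/2})$, so that $\sigma\ge\mu/\sqrt\kappa$. Evaluate all switches at $w^{(k-1)}$.

A trigger has $f_j\le-4\lambda^2$. By (7), the triggers contribute to (4) at most

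$$\sum_{\lambda\le\sigma}4\lambda+\sum_{\sigma<\lambda\le1}\frac\kappa{\alpha\lambda}\le(8+2\kappa)\sigma\le6\kappa\sigma.$$

By (6) and (7), a level switch contributes at most $\min(\zeta_{il},\kappa/\alpha)\le\sigma\sqrt{\kappa\zeta_{il}}$. These terms sum to $O^*(\sqrt\epsilon)\sigma\le\sigma$. Also $4\lambda_0\le\sigma$.

The error $2\Lambda(e+1/H)$ in Lemma 3(b) is at most $\sigma$ as well. For $\alpha\le1$ this follows from $e\le1/(100\Lambda)$, and for $\alpha>1$ from $e\le2\kappa/H^2$. All positive contributions thus total at most $8\kappa\sigma$.

Now take the holders whose scale satisfies $\Lambda\sigma/2<\lambda\le\Lambda\sigma$. Each has $f_j\le\lambda^2/(8\Lambda^2)\le\sigma^2/8$. Lemma 3(a) gives $r_2(j)\le5\sigma^2/8+1/H\le\sigma^2$, so $\alpha r_2(j)\le1$. By (1), $1-q_j\ge1/(3\kappa)$. These $\Lambda^2$ holders subtract at least

$$\frac{\lambda}{24\kappa}>\frac{\Lambda\sigma}{48\kappa}>8\kappa\sigma.$$

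Hence $u^*<0$. □

Call segment $k$ *cold* if $\alpha^{(k)}>\alpha_{cold}$. By Lemma 5, any segment containing a point with $u>0$ is cold, and so are all later segments. At each point of a cold segment, (7) gives

$$|f_j(w)|\ge\mu\quad\Longrightarrow\quad\bigl|q_j-\mathbb 1[f_j(w)>0]\bigr|\le\mu.\tag{8}$$

On a cold segment, Lemma 3(b) also gives $u^*=T_u+O^*(\mu)$ and $y_i^*=T_i+O^*(\mu)$.

#### 4.1.3 Triangular waves

Define $V_i(\tau)=B^i\tau-\beta_i$ until this function reaches 1. From then on, let $V_i$ move back and forth between 1 and 0 at speed $B^i$. Put

$$\chi(y)=(-1)^{\#\{l\,:\,y>\theta_l\}}.$$

**Lemma 6** *The wave $V_i$ crosses a threshold exactly at the times $(\beta_{i+1}+s)/B^{i+1}$, $s=1,2,\dots$. At these times $V_{i+1}\in\{0,1\}$. At all other times, $V_{i+1}'=B^{i+1}\chi(V_i)$.*

**Proof:** The first crossing is at $(\beta_i+\theta_1)/B^i=(\beta_{i+1}+1)/B^{i+1}$, which is when $V_{i+1}$ first reaches 1. Between consecutive crossings, $V_i$ travels a distance $1/B$, even if it turns at 0 or 1. Each crossing reverses the sign of $\chi(V_i)$. Thus the crossings of $V_i$ are exactly the turning times of $V_{i+1}$. □

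The next two lemmas show that the path follows these waves after a change of time that absorbs the step sizes.

**Lemma 7** *Suppose $u^{(k)}\ge8-1/(16B)$, and put $\tau_0=1/(24B)$. Then a cold portion of the first $k$ segments can be parametrized, in order, by $\tau\in[\tau_0,2]$ so that the functions $Y_i=\tau y_i-\beta_i$ $(0\le i<d)$ are continuous and piecewise linear. For some $\rho=O^*(\epsilon)$, they satisfy the following.*

*(a) $|Y_i(\tau_0)-V_i(\tau_0)|\le\rho$.*

*(b) $|\tau\epsilon^{1-2i}f_{il}-(Y_{i-1}-\theta_l)|\le\rho/2$ for every level switch.*

*(c) For $1\le i<d$, $|Y_i'|\le3B^{i+1}$. Moreover, $|Y_i'-B^i\chi(Y_{i-1})|\le\rho$ wherever $Y_{i-1}$ is at distance at least $\rho$ from every threshold.*

**Proof:** Traverse each segment according to $dw/dt=w^*-w$, where $w^*$ is its target. Segments of length zero are skipped. A segment that ends at its target takes infinite time.

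Let $P_2$ be the first point of the path with $u=2$. Let $P_1$ be the last earlier point with $u=\epsilon^{16}$. The path is cold from $P_1$ onward.

Between $P_1$ and $P_2$, (6) and (8) give $q_{il}\le\mu$, so $y_i^*=B^i+O^*(\mu)$. Every trigger with $\lambda\ge2u$ has $f_j\le-2\lambda^2\le-\mu$. Consequently,

$$u^*\le\sum_{\lambda<2u}4\lambda+O^*(\mu)\le17u.$$

Thus $du/dt\le16u$, and the passage from $P_1$ to $P_2$ takes time at least $\ln(1/\epsilon)$. The deviation of $y_i$ from $B^i$ at $P_1$ is $O^*(1)$. Up to an error $O^*(\mu)$, it is multiplied by at most $\epsilon$ during the passage, and by zero if the time is infinite. Hence $y_i=B^i+O^*(\epsilon)$ at $P_2$.

When $u\ge2$, all triggers and holders with $\lambda\ge8\Lambda^2\mu$ have $f_j\ge\mu$. The coefficients of the others in (4) sum to $O^*(\mu)$. Therefore $u^*=8+O^*(\epsilon)$. In particular, the path stays in $u\ge2$ after $P_2$.

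Measure $t$ from $P_2$ and set $\tau=\tau_0\exp(t)$. Then $(\tau w)'=w^*$, where the prime denotes $d/d\tau$. At $P_2$ one has $\tau\psi=1$, and afterwards $(\tau\psi)'=4B(8-u^*)=O^*(\epsilon)$. Hence

$$\tau\psi=1+O^*(\epsilon)\qquad\text{while }\tau\le2.\tag{9}$$

This gives $\psi>1/3$ while $\tau\le2$. Since $\psi\le1/4$ at $w^{(k)}$, the path reaches $\tau=2$ within its first $k$ segments.

By (2), $V_i(\tau_0)=B^i\tau_0-\beta_i<0$. The estimate at $P_2$ therefore gives (a), and (3) and (9) give (b), for any sufficiently large $\rho=O^*(\epsilon)$. Take $\rho\ge\epsilon$.

For (c), note that $Y_i'=y_i^*$ and $w^*\in W$. If $Y_{i-1}$ is at distance at least $\rho$ from every threshold, (b) shows that $f_{il}$ has the sign of $Y_{i-1}-\theta_l$ and modulus at least $\epsilon^{2d}/4\ge\mu$. Equations (5) and (8) then give $y_i^*=B^i\chi(Y_{i-1})+O^*(\epsilon)$. This error bound does not depend on $\rho$, so $\rho$ can be chosen to exceed it. □

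A direct estimate would multiply the error at each level by the number of oscillations. The following proof shows that the error inherited from one level cancels over each complete sweep. It is amplified by only $2B$ per level.

**Lemma 8** *Under the assumption of Lemma 7, $|Y_i-V_i|=O^*(\epsilon)$ on $[\tau_0,2]$ for $0\le i<d$.*

**Proof:** Let $J=[1/(4B),\,1-1/(4B)]$. Define $E_0=0$ and $E_{i+1}=2BE_i+60B^{d+1}\rho$. Since $(2B)^d\le B^{2d}$, each $E_i$ with $i<d$ is $O^*(\epsilon)$. Thus $E_i+\rho<1/(4B^2)$. The proof shows by induction that

$$|Y_i-V_i|\le E_i,\qquad\text{and}\qquad|Y_i'-V_i'|\le\rho\ \text{ almost everywhere on }\{V_i\in J\}.\tag{10}$$

For $i=0$, both functions equal $\tau-1$. Assume (10) for some $i<d-1$.

Because $B$ is even, $\chi=1-2\cdot\mathbb 1_S$ for a union of intervals $S\subset[\theta_1,\theta_B]$. Let $G(y)=\int_{-\infty}^y\mathbb 1_S$. Fix $\tau\le2$. Call a maximal subinterval of $[\tau_0,\tau]$ on which $V_i\in J$ a *pass*. There are at most $3B^i$ passes. Outside them, neither $V_i$ nor $Y_i$ lies in $S$.

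On a pass $I$, the slope $V_i'=\pm B^i$ is constant. By (10), the integral

$$B^i\int_I\bigl(\mathbb 1_S(Y_i)-\mathbb 1_S(V_i)\bigr)$$

is within $\rho|I|$ of the increment of $\pm(G(Y_i)-G(V_i))$ over $I$.

The function $G$ is constant within distance $1/(4B)$ of each endpoint of $J$, and $V_i(\tau_0)<0$. Hence $G(Y_i)=G(V_i)$ at every endpoint of a pass, except possibly at $\tau$, where they differ by at most $E_i$. Summing over the passes gives

$$\left|B^{i+1}\int_{\tau_0}^{\tau}\bigl(\chi(Y_i)-\chi(V_i)\bigr)\right|\le2B(E_i+2\rho).\tag{11}$$

The function $Y_i$ comes within $\rho$ of a threshold only during a pass. There it is monotone, with speed at least $B^i/2$. Such times therefore have total measure at most $3B^i\cdot B\cdot4\rho/B^i=12B\rho$. Lemma 6, Lemma 7(a) and (c), and (11) now give

$$|Y_{i+1}(\tau)-V_{i+1}(\tau)|\le\rho+2\rho+12B\rho\cdot4B^{i+2}+2B(E_i+2\rho)\le E_{i+1}.$$

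Finally, suppose that $V_{i+1}(\tau)\in J$. Then $V_i(\tau)$ is at distance at least $1/(4B^2)$ from every threshold. Otherwise a crossing would occur less than $1/(4B^{i+2})$ away in time, and Lemma 6 would put $V_{i+1}(\tau)$ less than $1/(4B)$ from 0 or 1. It follows that $Y_i(\tau)$ is at distance at least $\rho$ from every threshold, and that $\chi(Y_i(\tau))=\chi(V_i(\tau))$. Lemmas 6 and 7(c) give the derivative bound in (10) for $i+1$. □

### 4.2 Complexity

With exact assignments, the latch no longer holds $u$ back. This locates the stationary points near the anchors and shows that plain AM is fast.

**Lemma 9** *Let $\Theta\in\mathcal B(1/5)$, and let $Q$ be optimal for $\Theta$. The target of $Q$ satisfies*

$$\begin{aligned}u^*&\ge u/2+3\lambda_0&&\text{if }u\le0,\\ u^*&\ge\max(3\lambda_0,\,3u/2)&&\text{if }0\le u\le2,\\ u^*&=8+O^*(\epsilon)&&\text{if }u\ge2.\end{aligned}$$

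*Every stationary point in $\mathcal B(1/5)$ has $u=8+O^*(\epsilon)$.*

**Proof:** By Lemma 3, $e=0$ and $|u^*-T_u|\le\lambda_0$. Also $q_j=1$ whenever $f_j\ge1/H$.

Holders with $\lambda\ge-2u$ have $f_j\ge\lambda_0^2/(16\Lambda^2)\ge1/H$. If $u\le0$, the remaining holders subtract at most $\sum_{\lambda<2|u|}\lambda/8\le|u|/2$ from (4). This proves the first case.

If $u\ge0$, all holders and all triggers with $\lambda\le u/2$ have $q_j=1$. For $u\le2$, summing (4) gives $T_u\ge\max(4\lambda_0,2u)$, and so $u^*\ge\frac34T_u$ proves the second case. For $u\ge2$, every trigger has $q_j=1$, which proves the third.

A stationary point has $u^*=u$. This excludes the first two cases. □

**Lemma 10** *Let $Q^\circ$ assign $a_2$ to model 2 and every other sample to model 1, and let $\Theta^\circ=\Theta^*(Q^\circ)$. Then $(Q^\circ,\Theta^\circ)$ is a strict local minimum, and $\|\Theta^\circ-(a_1,a_2)\|=O(1)$. Plain AM reaches it from every point of $U$ in $O(d^2\log B)$ iterations, with any tie-breaking rule.*

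**Proof:** By Lemma 3, the iterates remain in $\mathcal B(1/10)$ and their states remain in $W$. By Lemma 9, after $O(\log(\Lambda/\lambda_0))=O(d^2\log B)$ iterations, all further states have $u=8+O^*(\epsilon)$. From then on, all triggers and holders strictly prefer model 1, and (3) reads

$$\epsilon^{1-2i}f_{il}=y_{i-1}+O^*(\epsilon).$$

Since $y_0=1$, all switches of level 1 strictly prefer model 1. If all switches of level $i<d$ do so, the next state has $y_i=B^i+O^*(\epsilon)$, by (5) and because $B$ is even. All switches of level $i+1$ then strictly prefer model 1 as well.

After $d$ further iterations, $Q^\circ$ is therefore the unique optimal assignment at every step, and the means equal $\Theta^\circ$. By continuity, $Q^\circ$ is uniquely optimal for all $\Theta$ near $\Theta^\circ$. Since $\Theta^\circ$ is uniquely optimal for $Q^\circ$, the pair is a strict local minimum.

Finally, $\omega_2^\circ=a_2$ and $\omega_1^\circ=Z(\mathbf1)/(1+p(N-2))=a_1+O(1)$. □

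The preceding lemmas combine to give the main result.

**Theorem 11** *Fix $\kappa\ge2$. For every $d\ge1$ and every even $B\ge2$, Section 3 gives an instance of Problem 1 in $\mathbb R^{d+1}$ with $N=dB+O(d^2\log B)$ samples and $O(d^2\log B)$ bits per number. The open set $U$ contains the pair of heaviest samples, and the following statements hold.*

*(a) For $\Theta\in U$, every $Q$ that is $\kappa$-central for $(\alpha_{min},\Theta)$ has all entries bounded below by a positive constant depending only on $\kappa$.*

*(b) From every point of $U$, plain AM reaches a strict local minimum in $O(d^2\log B)$ iterations.*

*(c) Take any $\kappa$-centered run with $\Theta^{(0)}\in U$ and $\alpha^{(1)}\ge\alpha_{min}$. If $\Theta^{(k)}$ is within Euclidean distance $1/(32B)$ of any stationary point, then*

$$k>B^d.$$

*(d) If the run in (c) also satisfies $\ln(\alpha^{(i+1)}/\alpha^{(i)})\ge\eta>0$ for all $i$, then*

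$$k\ge\Bigl(1+\frac{\eta}{2\ln\kappa}\Bigr)^{B^d-1}.$$

**Proof:** By Lemma 3(a), all reduced costs on $U$ are at most $5H^2$. Thus (1) gives $Q(m|j)\ge1/(\kappa(2+1000\kappa\Lambda))$, which proves (a). Part (b) is Lemma 10.

For (c), let $\bar\Theta$ be the stationary point. By Lemma 4, it lies in $\mathcal B(1/5)$. By Lemma 9, $|\bar u-8|\le1/(32B)$. Let $D$ and $\bar D$ be the differences of means at $\Theta^{(k)}$ and $\bar\Theta$. The definition of the state gives

$$|u^{(k)}-\bar u|\le\frac{H+|\bar u|}{D_0}\|D-\bar D\|\le\frac{\sqrt2\,(H+9)}{3H/2}\|\Theta^{(k)}-\bar\Theta\|\le\frac1{32B}.$$

Hence $u^{(k)}\ge8-1/(16B)$, and Lemmas 7 and 8 apply.

Consider the times

$$\hat\tau_s=(\beta_d+s+\tfrac12)/B^d,\qquad s=0,1,\dots,B^d.$$

They lie in $[\tau_0,2]$ by (2). Let $k_s$ be the index of a segment being traversed at time $\hat\tau_s$, so that $1\le k_0\le\dots\le k_{B^d}\le k$.

By Lemma 6, $V_{d-1}(\hat\tau_s)$ is at distance at least $1/(2B)$ from every threshold, and exactly one threshold is crossed between $\hat\tau_{s-1}$ and $\hat\tau_s$. By Lemmas 7(b) and 8, the corresponding switch $j$ of level $d$ has opposite signs at these two times. Its modulus at both is at least $\epsilon^{2d-1}/(8B)\ge\epsilon^{2d}$. Equations (7) and (8) then give a model $m$ with

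$$Q^{(k_{s-1})}(m|j)\le\frac{\kappa}{\alpha^{(k_{s-1})}\epsilon^{2d}}<\frac12\le Q^{(k_s)}(m|j).\tag{12}$$

Therefore $k_s>k_{s-1}$ for every $s\ge1$, which proves (c).

For (d), define

$$\ell_s=\frac1{2\ln\kappa}\ln\frac{\alpha^{(k_s)}\epsilon^{2d}}{2\kappa}.$$

Since $\alpha^{(k_0)}>\alpha_{cold}$, one has $\ell_0\ge1$. Lemma 2 and (12) imply $k_s-k_{s-1}\ge\ell_{s-1}$. The schedule keeps growing during these iterations, so

$$\ell_s\ge\ell_{s-1}+\frac{\eta}{2\ln\kappa}(k_s-k_{s-1})\ge\Bigl(1+\frac\eta{2\ln\kappa}\Bigr)\ell_{s-1}.$$

The last crossing alone takes at least $\ell_{B^d-1}$ iterations, which proves (d). □

## 5 Examples

The schedule in [2] is $\alpha^{(k+1)}=(1+\nu/\sqrt n)\alpha^{(k)}$ with $0<\nu\le0.1$. For this schedule, Theorem 11(d) gives $k\ge\exp(\Omega(\nu B^d/\sqrt N))$.

The first example takes $B=2$ and lets $d$ grow. Then $N=\Theta(d^2)$, and the required accuracy is the constant $1/64$. The second fixes $R=d+1\ge2$ and lets $B$ grow. Then $N=\Theta(B)$, and every number in the instance has $O(\log N)$ bits. Under the initial conditions of Theorem 11, the iteration counts are as follows. Constants in the last column also depend on $R$.

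| | $B=2$, growing dimension | Fixed dimension $R\ge2$ |
|---|---|---|
| Distance to be reached | $1/64$ | $\Theta(1/N)$ |
| Plain AM (exact solution) | $O(N)$ | $O(\log N)$ |
| Centered run, any nondecreasing schedule | $2^{\Omega(\sqrt N)}$ | $\Omega(N^{R-1})$ |
| Centered run, geometric schedule with fixed $\nu$ | $2^{2^{\Omega(\sqrt N)}}$ | $\exp(\Omega(N^{R-3/2}))$ |

In the first example, a run started at the anchors is only $O(1)$ away from a local minimum, by Lemma 10. Reducing that distance by a suitable constant factor already takes exponential time. In the second example, the geometric schedule needs $\exp(\Omega(\sqrt N))$ iterations even in the plane. The general bound $\Omega(N^{R-1})$ is within a factor $O(N)$ of the number of all partitions of the samples by hyperplanes, which is $O(N^R)$ [15].

The normalization in [2] sets the initial duality gap to one. This corresponds to $\alpha^{(0)}=n+\sqrt n/2$, which is far above $\alpha_{min}$. On the first example, that algorithm must therefore either lose centrality or take exponentially many iterations to approach a local optimum, whatever $\nu$ and $\gamma^{(k)}$ are. Its centrality theorem and its claimed convergence rate cannot both hold.

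The analysis in [2] fails at its Lemma 3, which bounds the operator norm $\|P_{AX}X\|$ by the duality gap. The argument there estimates the operator only on the cost vector. A sample with equal costs has central probabilities $(\frac12,\frac12)$ for every $\alpha$. It contributes a block of norm $\frac12$, while the gap tends to zero. A centered run must pass near such a tie whenever it reassigns a sample, and the construction forces $B^d$ of these passages.

## 6 Summary

Keeping an alternating minimization near its central path can make it exponentially slower than taking full steps. A full step can skip a long sequence of temporary reassignments. A centered run must perform each of them, and the latch prevents it from doing so while the barrier parameter is small. Each reassignment then costs at least a logarithmic number of iterations in $\alpha$. Under a geometric schedule these costs compound, which produces the second exponential.

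The results are worst-case statements about weighted samples and starts in the open set $U$. They assume a common damping factor for both models and a nondecreasing schedule that begins at or above $\alpha_{min}$. They do not cover methods that lower $\alpha$, restart, or give up centrality after a parameter update. Plain AM is of the last kind, and it solves these instances quickly.
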